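# Windowed Refinement: Sharp Rates for Safe Linear Bandits in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safe linear bandit, a learner maximises an unknown linear reward over a convex domain in $\mathbb R^d$ while respecting $m$ unknown linear constraints in every round. Gangrade and Saligrama obtain $\tilde O(\sqrt{d^3T})$ guarantees by solving at least one constrained program per round. We introduce Windowed Refinement (WIRE), which needs only a linear optimisation oracle for the known domain. Suppose $\log(m/\delta)+\log\log T=O(d)$, where $\delta$ is the failure probability. Given a safe action, WIRE has zero risk, and its regret is $O(d\sqrt T)$ times a gap-margin ratio, plus a start-up cost that we show is unavoidable. Without a safe action, its regret and risk are $O(d\sqrt{T\log(T/d^2)})$ for $T\ge2d^2$. We prove a matching lower bound, so unknown constraints make linear bandits strictly harder. Up to logarithms and an arbitrarily small power of $m/\delta$, the amortised cost per round is $1/d$ oracle calls and $m+d$ arithmetic operations.

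## 1 Introduction

Many sequential decisions must respect limits, such as a toxicity threshold, that are themselves learned from noisy feedback. In the *safe linear bandit* (SLB) model, actions $a_t$ come from a known convex set $\mathcal A$. The mean reward $\theta_*^\top a$ and the constraints $\Phi_*a\le\alpha$ are observed only through noisy evaluations at the actions played. With $a_*$ the best feasible action, the learner is judged by its

$$
\textit{regret, }\ \mathbf R_T=\sum_{t\le T}\big(\theta_*^\top(a_*-a_t)\big)_+,\qquad\text{and}\qquad \textit{risk, }\ \mathbf S_T=\sum_{t\le T}\Big(\max_i(\Phi_*a_t-\alpha)^i\Big)_+ .
$$

The problem has two standard versions.

- *Hard enforcement* supplies a strictly safe action $a_{\sf safe}$ and asks for $\mathbf S_T=0$ with high probability.
- *Soft enforcement* supplies nothing and asks that both quantities be sublinear.

Gangrade and Saligrama [GS25] treat both by sampling. Their S-COLTS has zero risk and regret $\mathcal R(a_{\sf safe})\tilde O(\sqrt{d^3T})$, where $\mathcal R$ is the gap-margin ratio of §2. Their R-COLTS has regret and risk $\tilde O(\sqrt{d^3T})$. Confidence-set methods save a factor of $\sqrt d$, but solve NP-hard programs and leave the logarithms undetermined.

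**Contributions.** We strengthen both theorems of [GS25], statistically and computationally, under the same assumptions.

- **D-WIRE** has zero risk. Its leading regret term is $O(\mathcal R(a)\,d\sqrt T)$ for *any* strictly safe $a$, not only the supplied one (Theorem 8).
- **L-WIRE** assumes only feasibility and has regret and risk $O(d\sqrt{T\log(T/d^2)})$ (Theorem 11).
- **Lower bounds** match the latter rate, and the start-up cost of D-WIRE, up to constants (Theorem 12). They also give the minimax rate of soft enforcement in expectation (Corollary 13).

Both methods run in almost the time needed to read the feedback and write down the actions.

**Table 1. Comparison of SLB methods.** Here $m/\delta=\mathrm{poly}(d)$, $\log\log T=O(d)$, $T\ge Cd^2$, and $\chi=(m/\delta)^\gamma$ for any fixed $\gamma\in(0,1]$. An LP optimises over $\mathcal A$ with $m$ added constraints. An oracle call optimises over $\mathcal A$ alone.

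| Method | Regret | Risk | Amortised cost per round |
|---|---|---|---|
| Optimism-pessimism [PGB24] | $\mathcal R(a_{\sf safe})\tilde O(d\sqrt T)$ | 0 | NP-hard |
| S-COLTS [GS25] | $\mathcal R(a_{\sf safe})\tilde O(\sqrt{d^3T})$ | 0 | one LP |
| **D-WIRE** | $\mathcal R(a)\,O(d\sqrt T)$ + start-up | 0 | $\tilde O(\chi/d)$ calls, $\tilde O(\chi(m+d))$ operations |
| DOSS [GCS24] | $\tilde O(d\sqrt T)$ | same | NP-hard |
| R-COLTS [GS25] | $\tilde O(\sqrt{d^3T})$ | same | $O(\log(T/\delta))$ LPs |
| **L-WIRE** | $O(d\sqrt{T\log(T/d^2)})$ | same | as for D-WIRE |
| **Lower bound (soft)** | $\Omega(d\sqrt{T\log(T/d^2)})$ for the larger of regret and risk | | |

**Technical Innovations.**

A) *Refinement inside a window.* One subroutine improves a model by a constant factor without leaving a prescribed set of good actions. It solves so few programs, at such low precision, that multiplicative weights is fast enough.

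B) *Approaching the optimal value from above.* Without a safety margin, no action can be certified feasible, so none can be eliminated by comparison with a better one. We instead lower a reward target by secant steps that never pass the optimal value.

C) *A lower bound across scales.* We build a domain on which ruling out a better feasible action costs $d^2/\epsilon^2$ samples at each of logarithmically many reward scales, and the samples cannot be shared between scales.

### 1.1 Related Work

**Safe Bandits.** Hard enforcement was developed in [AAT19, MAAT21, PGBJ21, PGB24, HTA24], with a lower bound of order $\max(d\sqrt T,\Gamma^{-2})$ for a safe action with margin $\Gamma$ and constant gap [PGB24]. We raise the second term to $d^2\Gamma^{-2}\log(1/\Gamma)$. For soft enforcement, [GCS24] gives DOSS and an $\Omega(\sqrt T)$ lower bound. Later work finds a safe action by sampling, at a cost cubic in $d$ [GPSS25]. For linear constrained MDPs without strict feasibility, a price search gives bounds scaling as $d^{5/2}$ [Zho26].

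**Computational Complexity.** Solving programs by multiplicative weights is classical [PST95, AHK12]. Our outer loop for soft enforcement is the level-set method [LNN95]. Its inexact secant step, and the argument counting the steps, follow Aravkin et al. [ABDFR19].

**Sampling and Design.** Without constraints, the minimax expected regret on a fixed domain is $\Theta(d\sqrt T)$ [LS20, Wan26]. Gopalan [Gop26] attains this with one oracle call and $O(d^2)$ operations per round. We share with that work the pairing of Gaussian directions, drawn independently of the current stage's feedback, with a convex comparison of the noise [DP26, Zha26]. Gaussian-width designs are due to [KJKJ20, WKJ21], our determinant update follows [Wyn70], and estimating radii by random directions goes back to [BGKKLS01].

**Lower Bounds.** An extra $\sqrt{\log T}$ is known to be necessary for *changing* action sets [LWZ19], whereas our domain is fixed. Estimation of the optimal value, which our construction forces at many scales, is studied in [MXJ26, OVE26].

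## 2 Problem Definition and Background

*Notation.* The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $\log(2dmT/\delta)$. We write $\|a\|_V^2=a^\top Va$.

**Setup.** The learner knows a compact convex $\mathcal A\subset\mathbb R^d$, levels $\alpha\in\mathbb R^m$ and $\delta\in(0,1)$. The parameters $\theta_*\in\mathbb R^d$ and $\Phi_*\in\mathbb R^{m\times d}$ are unknown, and some action is feasible. Put

$$
v(a)=\max_i(\Phi_*a-\alpha)^i,\qquad u_*=\theta_*^\top a_*,\qquad \Delta(a)=u_*-\theta_*^\top a,\qquad \Gamma(a)=(-v(a))_+ .
$$

For $\Gamma(a)>0$, let $\mathcal R(a)=1+\Delta(a)/\Gamma(a)$. In hard enforcement, $\Gamma_0:=\min(1,\Gamma(a_{\sf safe}))$ is positive but unknown.

**Play.** In round $t$ the learner picks $a_t\in\mathcal A$ and sees $f(a_t)+w_t$, where $f(a)=(\theta_*^\top a,\Phi_*a)$. It accesses $\mathcal A$ through an oracle that returns a maximiser of a given linear function. We count real arithmetic operations, including elementary functions and Gaussian draws.

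**Standard Assumptions.** The set $\mathcal A$, the vector $\theta_*$ and the rows of $\Phi_*$ lie in the unit ball. Each coordinate of $w_t$ is centred and 1-subGaussian, given the past and the learner's randomness up to round $t$.

Feasibility forces $\alpha^i\ge-1$. We replace any $\alpha^i>2$ by $2$. This preserves regret, risk and $\min(1,\Gamma(a))$, and changes $\mathcal R(a)$ by a factor of at most three.

Our methods have one parameter $\gamma\in[0,1]$. With $1/0=\infty$, define

$$
\iota_T=\log\frac{3m\log(3T)}{\delta},\qquad D_T=d^2\min(\iota_T,1/\gamma)+d\,\iota_T,\qquad L_T=\log\Big(2+\frac T{d^2}\Big),\qquad \chi=(m/\delta)^\gamma .
$$

For fixed $\gamma>0$ and $\iota_T=O(d)$ we have $D_T=O(d^2)$. For $\gamma=0$ we have $\chi=1$ and $D_T\le2d^2\iota_T$.

**Background.** We use two known tools, proved in Appendix A in the form needed here.

**Lemma 1.** *Let $g_0,\dots,g_p$ be affine and bounded in absolute value by $32$ on a compact convex set $\mathcal B$, and let $\eta\in(0,1)$. Each task below takes $O(\eta^{-2}\log(p+1)\log(2/\eta))$ oracle calls for $\mathcal B$, with $O(pd)$ operations per call.*

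*(a) Find $x\in\mathcal B$ minimising $\max_{i\ge1}g_i$ to within $\eta$.*

*(b) If the program $\max\{g_0(a):a\in\mathcal B,\ \max_{i\ge1}g_i(a)\le0\}$ is feasible with value $P$, find $x\in\mathcal B$ with $g_0(x)\ge P-\eta$ and $\max_{i\ge1}g_i(x)\le\eta$.*

If the hypotheses fail, the procedures return some point of $\mathcal B$ at the same cost.

**Lemma 2.** *Let $w\in\mathbb R^N$ have coordinates that are sequentially conditionally centred and 1-subGaussian, and let $g\sim\mathcal N(0,I_N)$. If $F$ is convex and $\ell$-Lipschitz, then for every $\iota>0$,*

$$
\mathbb P\big(F(w)>5\,\mathbb EF(g)+5\ell\sqrt{2\iota}\big)\le e^{-\iota},
$$

*provided $F$ is also positively homogeneous.*

## 3 The Windowed Refinement Approach

For a reward target $u$, define

$$
G_u(a)=\max\{u-\theta_*^\top a,\ v(a)\}.
$$

This function is convex and 1-Lipschitz in $a$. A *model* is an affine map $\hat f=(\hat f_0,\dots,\hat f_m)$, with $\hat f_0$ predicting the reward. Its error is $e(a)=\|\hat f(a)-f(a)\|_\infty$. A hat on $G$ denotes the version computed from $\hat f$, so $|\hat G-G|\le e$.

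**Definition 3.** A *window* is a triple $(\mathcal B,G,\varepsilon)$. Here $\mathcal B=(1-\rho)x+\rho\mathcal A$ for some $x\in\mathcal A$ and $\rho\in(0,1]$, $G=G_u-s$ with $|u|\le4$ and $s\in[0,16]$, and $\varepsilon\in(0,8]$ is the *scale*. The window is *open* if $\min_{\mathcal B}G\le-\varepsilon$. A model is *$\beta$-accurate* for it if

$$
e(a)\le\beta\big(\varepsilon+G(a)_+\big)\qquad\text{for all }a\in\mathcal B .
$$

An accurate model may be poor on bad actions, but it still recognises them as bad. Indeed, a $\frac18$-accurate model satisfies $G\le\hat G+\varepsilon/8+G_+/8$ on $\mathcal B$, so

$$
\hat G(a)\le-\varepsilon/8\ \Longrightarrow\ G(a)\le0. \tag{1}
$$

Time is divided into epochs. If the $j$th epoch has scale $\varepsilon$, its parameters are

$$
\xi=\frac{\delta}{j(j+1)},\qquad \iota=\log\frac{2(m+1)}{\xi},\qquad q=\min\{d,\max(1,\gamma\iota)\},\qquad n=\Big\lceil\frac{2^{34}d^2\iota}{q\,\varepsilon^2}\Big\rceil .
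$$

Note that $1\le q\le\min(d,\iota)$.

> **Algorithm 1: REFINE$((\mathcal B,G,\varepsilon),\hat f)$, one epoch**
>
> 1. Set $V=I/n$ and start an empty weighted list of actions.
> 2. Repeat the following *probe* until $\lceil2e^q\log(4n/\xi)\rceil$ consecutive probes are rejected.
>    - Draw $\zeta\sim\mathcal N(0,V^{-1})$ and compute $M=\max_{\mathcal B}|\zeta^\top a|$.
>    - For each sign, run Lemma 1(b) with objective $\pm\zeta^\top a/M$ (zero if $M=0$), constraints $\hat G\le-3\varepsilon/8$ and tolerance $\varepsilon/32$. Let $x$ be the output with larger $|\zeta^\top x|$.
>    - If $\|x\|_{V^{-1}}^2<6d$, reject. Otherwise set $V\leftarrow(1-\frac1{2d})V+\frac1{2d}xx^\top$, multiply all weights by $1-\frac1{2d}$, and list $x$ with weight $\frac1{2d}$.
> 3. Play each listed action of weight $p$ exactly $\lceil np\rceil$ times. If needed, fill the epoch to $n$ rounds with the last probe's $x$.
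> 4. Return the 1-regularised least squares model fitted to this epoch alone.

Each accepted probe at least doubles $\det V$, so few are accepted. A long run of rejections certifies that the inner part of the window has Gaussian width $O(d)$ in the geometry of $V$. This width controls the estimation error there, and convexity extends the control to all of $\mathcal B$. Appendix B proves the following.

**Lemma 4.** *Suppose the window is open and the input is $\frac18$-accurate. Then REFINE plays only actions with $G\le0$, and with conditional probability at least $1-\xi$ its output is $\frac1{64}$-accurate.*

*On any input, the epoch lasts between $n$ and $2n$ rounds. Up to powers of $\log(nm/\xi)$, it uses $e^qd$ probes, $e^qd/\varepsilon^2$ oracle calls and $e^q(m+d)d^2/\varepsilon^2$ operations, in addition to $O(m+d)$ operations per round.*

The gain from $\frac18$ to $\frac1{64}$ pays for changing the window between epochs. Both of our methods use the same accounting.

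**Lemma 5.** *Suppose the first scale is at least $1$, the scale at most halves between consecutive epochs, and $O(\log^2 2T)$ epochs begin by round $T$.*

*(a) Each such epoch, of scale $\varepsilon$, lasts at most $CD_T/\varepsilon^2$ rounds.*

*(b) Consider $N$ runs of epochs, in each of which the scale halves at every step. The sum of the scales over their rounds up to $T$ is at most $C\sqrt{ND_TT}$.*

*(c) For $T\ge d^2$, the first $T$ rounds cost*

$$
\tilde O(\chi T/d)\ \text{ oracle calls}\qquad\text{and}\qquad\tilde O(\chi(m+d)T)\ \text{ operations}. \tag{2}
$$

## 4 Hard Constraint Enforcement via Dilating-WIRE

D-WIRE uses windows with $s=0$, so that $G\le0$ implies safety. It first estimates the margin of $a_{\sf safe}$, as in [PGBJ21, GS25]. It then grows a small copy of $\mathcal A$ around $a_{\sf safe}$, and finally raises the reward target.

> **Algorithm 2: D-WIRE**
>
> 1. *Margin.* For $\varepsilon=1,\frac12,\dots$, play $a_{\sf safe}$ for an epoch of $n$ rounds, and let $\hat f$ be the constant model given by that epoch's mean feedback. Stop once $\min_{i\ge1}(\alpha^i-\hat f_i)\ge2\varepsilon$. Set $\varepsilon_0=\varepsilon$ and $u=\hat f_0-2\varepsilon_0$.
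> 2. *Dilation.* For $\rho=\varepsilon_0/32,\varepsilon_0/16,\dots,1$, let $\mathcal B_\rho=(1-\rho)a_{\sf safe}+\rho\mathcal A$ and set $\hat f\leftarrow$ REFINE$((\mathcal B_\rho,G_u,\varepsilon_0),\hat f)$.
> 3. *Ascent.* Repeat:
>    - Use Lemma 1(b), with tolerance $\varepsilon/64$, to maximise $\hat f_0$ over $\mathcal A\cap\{\hat G_u\le-7\varepsilon/8\}$. Call the output $x$.
>    - Set $u\leftarrow\hat f_0(x)-3\varepsilon/4$, then $\varepsilon\leftarrow\varepsilon/2$, then $\hat f\leftarrow$ REFINE$((\mathcal A,G_u,\varepsilon),\hat f)$.

### 4.1 Analysis of D-WIRE: Dilation and Ascent

A margin epoch *fails* if $e(a_{\sf safe})>\varepsilon/32$. A call to REFINE *fails* if its hypotheses hold but its output is not $\frac1{64}$-accurate. Each has conditional probability at most $\xi$, by the subGaussian tail bound and Lemma 4 respectively. So with probability at least $1-\delta$ no epoch fails. The next two lemmas hold on this event and are proved in Appendix C.

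**Lemma 6.** *We have $\Gamma_0/5\le\varepsilon_0\le\Gamma_0$, and every dilation call meets the hypotheses of Lemma 4. Every action in steps 1 and 2 is safe and has gap at most $5\mathcal R(a_{\sf safe})\Gamma_0$.*

**Lemma 7.** *Every ascent call meets the hypotheses of Lemma 4. The actions of the call at scale $\varepsilon/2$ are safe, and have gap at most $\mathcal R(a)\varepsilon$ for every $a$ with $\Gamma(a)\ge\varepsilon$.*

### 4.2 Regret Bounds for D-WIRE

**Theorem 8.** *With probability at least $1-\delta$, D-WIRE satisfies the following for all $T$. Its risk is $\mathbf S_T=0$. For every $a\in\mathcal A$ with $\Gamma(a)>0$,*

$$
\mathbf R_T\le C\,\mathcal R(a)\sqrt{D_TT}+C\,\mathcal R(a_{\sf safe})\,D_T\Big(\frac{\log(2/\Gamma_0)}{\Gamma_0}+\frac1{\Gamma(a)}\Big). \tag{3}
$$

*Moreover,*

$$
\mathbf R_T\le C\,\mathcal R(a_{\sf safe})\sqrt{D_T\,T\,L_T}, \tag{4}
$$

*and the cost obeys (2) when $T\ge d^2$.*

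**Comparison to Prior Results.** The S-COLTS bound is

$$
\mathcal R(a_{\sf safe})\,\tilde O\Big(\sqrt{d^3T+d^2T\log(m/\delta)}\Big)+\tilde O\big(d^2\Delta(a_{\sf safe})\Gamma(a_{\sf safe})^{-2}\big).
$$

Even with $\gamma=0$, (4) removes the $d^3T$ term. With fixed $\gamma>0$, the leading term of (3) is $O(\mathcal R(a)(d\sqrt T+\sqrt{dT\iota_T}))$. A poor choice of $a_{\sf safe}$ affects only the start-up cost.

**Computational Aspects.** The costs in (2) are amortised, since most of the work occurs between epochs. If an exact solver replaces Lemma 1, the method solves $\tilde O(\chi d)$ programs over the entire horizon, compared with $T$ for S-COLTS.

## 5 Soft Constraint Enforcement with Level-WIRE

Define $\mu(u)=\min_{\mathcal A}G_u$. Since $G_u(a)$ is jointly convex in $(u,a)$, the function $\mu$ is convex, and $\mu(u_*)\le0$. If $u\ge u_*$, then $G_u(a)$ bounds both the gap and the violation of $a$. L-WIRE therefore approaches $u_*$ from above, estimating each $\mu(u_i)$ only to constant relative accuracy.

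> **Algorithm 3: L-WIRE**
>
> Set $u_0=1$. For stages $i=0,1,\dots$:
>
> 1. Set $\hat f=0$. For $\varepsilon=8,4,2,\dots$:
>    - Set $\hat f\leftarrow$ REFINE$((\mathcal A,G_{u_i}-2\varepsilon,\varepsilon),\hat f)$.
>    - Minimise $\hat G_{u_i}$ to within $\varepsilon/64$ by Lemma 1(a), and let $\hat\mu$ be the value found.
>    - Leave this loop if $\hat\mu>15\varepsilon/32$.
> 2. Set $\ell_i=\hat\mu-\varepsilon/32$ and $u_{i+1}=u_i-h_i$, where $h_0=\ell_0$ and $h_i=h_{i-1}\ell_i/(\frac43\ell_{i-1}-\ell_i)$ for $i\ge1$.

A stage may run forever, which does no harm. If a step is ever undefined, the method plays a fixed action thereafter. On the event that no epoch fails, this does not happen and the following hold (Appendix D).

**Lemma 9.** *Suppose $u_*\le u_i\le1$. Then every action that stage $i$ plays at scale $\varepsilon$ has $\Delta\le2\varepsilon$ and $v\le2\varepsilon$. If the stage ends, then $0<\ell_i\le\mu(u_i)\le\frac43\ell_i$, and its last scale is below $3\ell_i$.*

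**Lemma 10.** *Every target satisfies $u_*\le u_i\le1$, and $\ell_i^2\le4\cdot2^{-i}$. At most $CL_T$ stages begin by round $T$.*

**Theorem 11.** *On every feasible instance, with probability at least $1-\delta$, L-WIRE satisfies*

$$
\max(\mathbf R_T,\mathbf S_T)\le C\sqrt{D_T\,T\,L_T}\qquad\text{for all }T,
$$

*and its cost obeys (2) when $T\ge d^2$.*

**Instance Independence.** Like the R-COLTS guarantee, this needs no action with positive margin. The factor $L_T$ counts the secant steps. We show next that no method avoids it.

## 6 Matching Lower Bounds

These bounds hold for all learners, whatever their computational cost. The instances have one constraint, a known objective, a polytopal domain and independent standard Gaussian noise.

**Theorem 12.** *Let $d\ge3$.*

*(a) For $T\ge Cd^2$, every learner has a feasible instance on which*

$$
\mathbb P\Big(\max(\mathbf R_T,\mathbf S_T)>c\,d\sqrt{T\log(T/d^2)}\Big)>\tfrac13 .
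$$

*(b) For $T\ge Cd$, every learner has a feasible instance on which $\mathbb E[\mathbf R_T+\mathbf S_T]\ge c\sqrt{dT}\log(T/d)$.*

*(c) For $0<\Gamma\le c$ and any $T$, every learner has an instance with $\Gamma(a_{\sf safe})=\Gamma$ and $\Delta(a_{\sf safe})=\frac15$ on which, with probability at least $\frac89$,*

$$
\mathbf S_T>0\qquad\text{or}\qquad\mathbf R_T\ge c\min\{T,\ d^2\Gamma^{-2}\log(1/\Gamma)\}.
$$

The proofs are in Appendix E. For (a) and (c), the constraint hides a point given by a sequence of high-dimensional digits. To pass each reward scale, the learner must learn something about the corresponding digit.

Suppose $\gamma>0$ is fixed, $\iota_T=O(d)$ and $\delta\le\frac13$. Then (a) matches Theorem 11, and (c) matches the start-up term of (3) with $a=a_{\sf safe}$. For $T\ge Cd^2$, taking $\Gamma=d\sqrt{L_T/T}$ in (c) shows that (4) is attained as well.

**Corollary 13.** *For $d\ge3$, $T\ge Cd^3$ and $1\le m\le T$, the minimax value of $\mathbb E[\mathbf R_T+\mathbf S_T]$ over feasible instances is*

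$$
\Theta\big(d\sqrt{T\log T}+\sqrt{dT}\,\log T\big).
$$

*Proof.* Apply Theorem 11 with $\gamma=1$ and $\delta=1/T$. The failure event contributes at most $4$. For the lower bound, use Theorem 12(a) and (b), padded with vacuous constraints. ∎

## 7 Discussion

Unknown constraints add little computational cost to linear bandits on a fixed convex domain. They do add statistical cost: without a safe action, the rate $d\sqrt T$ is unattainable.

Several questions remain. We have not shown that the dependence on $\log m$, or the factor $\mathcal R(a)$ in the leading term of (3), is optimal. Our constants are large and we report no experiments, so we make no claim of practical superiority over COLTS. Finally, the epochs rely on a fixed domain, and our results do not cover changing contexts.

## Appendix A: Basic Tools

**Proof of Lemma 1.** For (a), we allow functions bounded by $65$. Run Hedge over the indices for $N$ steps. At step $s$, with weights $\pi_s$, let $x_s$ minimise $\sum_i\pi_s^ig_i$ over $\mathcal B$, and give index $i$ the payoff $g_i(x_s)$. By the regret bound of Hedge, the average $\bar x$ satisfies

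$$
\max_ig_i(\bar x)\le\frac1N\sum_{s,i}\pi_s^ig_i(x_s)+65\sqrt{\frac{2\log p}N}\le\min_{\mathcal B}\max_ig_i+65\sqrt{\frac{2\log p}N}.
$$

For (b), apply (a) with tolerance $\eta/2$ to $z-g_0,g_1,\dots,g_p$. Say that $z$ *passes* if all these functions are at most $\eta/2$ at the output. Every $z\in[-32,P]$ passes, and $z=33$ does not. Bisection finds a passing $z$ within $\eta/2$ of a non-passing one, so $z\ge P-\eta/2$. Return the output for this $z$. ∎

**Proof of Lemma 2.** Let $X$ be centred and 1-subGaussian, and let $Y$ be standard normal with density $\phi$. For $t\ge0$,

$$
\mathbb E(X-t)_+\le\int_t^\infty e^{-y^2/2}dy\le\pi\phi(t)\le5\phi(t)-t\,\mathbb P(Y>t)\le\mathbb E(5Y-t)_+ ,
$$

using $t\,\mathbb P(Y>t)\le\phi(t)$. Applying this to $-X$, and using that both means vanish, extends the comparison to $t<0$. Hence $5Y$ dominates $X$ in convex order.

For $s>0$ the function $e^{sF}$ is convex. Replace $w_N,\dots,w_1$ in turn by $5g_N,\dots,5g_1$, conditioning each time on the earlier coordinates. Together with Gaussian concentration, this gives

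$$
\mathbb Ee^{sF(w)}\le\mathbb Ee^{5sF(g)}\le\exp\big(5s\,\mathbb EF(g)+25s^2\ell^2/2\big).
$$

Chernoff's bound finishes the proof. ∎

## Appendix B: The Analysis of REFINE

**Proof of Lemma 4.** Fix $x_0\in\mathcal B$ with $G(x_0)\le-\varepsilon$. Let

$$
K=\{a\in\mathcal B:G(a)\le-\varepsilon/2\},\qquad Z(\zeta)=\max_{a\in K}|\zeta^\top a| .
$$

*Probes.* Since $G$ is 1-Lipschitz, $G\le2$ on $\mathcal B$. Accuracy then gives $|\hat f_i|\le3$ there, so the bounds required by Lemma 1 hold. Accuracy also gives $\hat G\le-3\varepsilon/8$ on $K$, so the probe programs are feasible. Their outputs have $\hat G\le-\varepsilon/8$, and hence $G\le0$ by (1). This proves the claim about the actions played.

By the Lipschitz property, $K$ contains $(1-\varepsilon/8)x_0+(\varepsilon/8)\mathcal B$. Therefore $M\le16Z(\zeta)/\varepsilon$, and

$$
|\zeta^\top x|\ge Z(\zeta)-\varepsilon M/32\ge Z(\zeta)/2 .
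$$

By Cauchy–Schwarz, a rejected probe has $Z(\zeta)\le2\sqrt{6d}\,\|\zeta\|_V\le5\sqrt d\,\|\zeta\|_V$.

*Length.* An acceptance multiplies $\det V$ by at least $(1-\frac1{2d})^d\cdot4\ge2$. Initially $\det V=n^{-d}$, and always $V\preceq I$. So there are at most $J=d\log_2n\le n$ acceptances. The weights sum to at most one, so the epoch lasts between $n$ and $2n$ rounds.

*Width.* Call $V$ *bad* if $\mathbb P(Z(\zeta)>5\sqrt d\|\zeta\|_V)>e^{-q}/2$ for $\zeta\sim\mathcal N(0,V^{-1})$. A bad matrix survives the required run of rejections with probability at most $\xi/(4n)$. At most $2n$ matrices are visited, so the final $V$ is bad with probability at most $\xi/2$.

Suppose it is not bad. Since $\mathbb P(\|\zeta\|_V>4\sqrt d)\le e^{-9d/2}\le0.04e^{-q}$, we get

$$
\mathbb P(Z(\zeta)>20d)\le0.54\,e^{-q}.
$$

Let $\sigma=\max_K\|a\|_{V^{-1}}$. Then $Z(\zeta)\ge\sigma|Y|$ for some standard normal $Y$. The bound $\mathbb P(Y>t)\ge t\phi(t)/(1+t^2)$ gives $\mathbb P(|Y|>\sqrt q)\ge0.6e^{-q}$ for $q\ge1$. Hence $\sigma\le20d/\sqrt q$.

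The median of $Z$ is at most $20d$, and $\operatorname{Var}Z\le\sigma^2$ by the Gaussian Poincaré inequality. Thus $\mathbb EZ\le40d$.

*Estimation.* Condition on the past and on all probes. The epoch's action matrix $A$ is then fixed, and $\Lambda=I+A^\top A\succeq nV$. For one row $\theta$ of $f$, with noise vector $w$, the prediction error at $a$ is

$$
a^\top\Lambda^{-1}A^\top w-a^\top\Lambda^{-1}\theta .
$$

On $K$, the second term is at most $\sigma/\sqrt n$ in absolute value.

The seminorm $F(w)=\max_K|a^\top\Lambda^{-1}A^\top w|$ is $\sigma/\sqrt n$-Lipschitz. For standard Gaussian $g$, the covariance of $\Lambda^{-1}A^\top g$ is at most $V^{-1}/n$. Adding an independent Gaussian and using Jensen's inequality gives $\mathbb EF(g)\le\mathbb EZ/\sqrt n$. By Lemma 2 and a union bound over the $m+1$ rows, with probability at least $1-\xi/2$,

$$
\max_Ke\le\frac{200d+(5\sqrt{2\iota}+1)\sigma}{\sqrt n}\le400d\sqrt{\frac{\iota}{qn}}\le\frac{\varepsilon}{256}.
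$$

*Extension.* For $a\in\mathcal B$, let $\tau=\varepsilon/(2\varepsilon+2G(a)_+)$. By convexity, $a'=(1-\tau)x_0+\tau a$ lies in $K$. Since $\hat f-f$ is affine, $\tau e(a)\le e(a')+e(x_0)\le\varepsilon/128$. This is $\frac1{64}$-accuracy.

*Cost.* There are at most $(J+1)\lceil2e^q\log(4n/\xi)\rceil$ probes. Each uses two oracle calls for $M$ and two runs of Lemma 1. Its remaining work is $O(d^2)$, if a Cholesky factor of $V$ is maintained by rank-one updates. Summing the feedback separately for each distinct action costs $O(m)$ per round. The regression then costs $O((J+d)d(m+d))$. ∎

**Proof of Lemma 5.** The bound on the number of epochs gives $\iota\le C\iota_T$ and $e^q\le e^{1+\gamma\iota}=\tilde O(\chi)$. Also $\iota/q=\max\{\iota/d,\min(\iota,1/\gamma)\}$, which proves (a).

For (b), rounds of scale at most $\varepsilon_1$ contribute at most $\varepsilon_1T$. By (a) and a geometric sum, the others contribute at most $CND_T/\varepsilon_1$. Optimise over $\varepsilon_1$.

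For (c), every completed epoch lasts at least $d^2/\varepsilon^2$ rounds. Since the scale at most halves, $\sum d^2/\varepsilon^2\le5T+d^2$ over all epochs begun by round $T$. Now sum the costs in Lemma 4. ∎

## Appendix C: The Analysis of D-WIRE

**Proof of Lemma 6.** Each empirical margin is within $\varepsilon/32$ of $\Gamma(a_{\sf safe})$. So step 1 stops, with $\varepsilon_0\le\Gamma_0$. If $\varepsilon_0<1$, it did not stop at $2\varepsilon_0$, which gives $\Gamma(a_{\sf safe})\le5\varepsilon_0$. In either case $\varepsilon_0\ge\Gamma_0/5$.

We also have $\varepsilon_0\le\theta_*^\top a_{\sf safe}-u\le3\varepsilon_0$. Thus $G_u(a_{\sf safe})\le-\varepsilon_0$, and every dilation window is open.

On the first set $\mathcal B_\rho$, the constant model has error at most $\varepsilon_0/32+2\rho\le\varepsilon_0/8$. Now suppose a model is $\frac1{64}$-accurate on $\mathcal B_\rho$, and take $a\in\mathcal B_{2\rho}$. The point $a'=(a+a_{\sf safe})/2$ lies in $\mathcal B_\rho$, and $G_u(a')_+\le G_u(a)_+/2$. Hence

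$$
e(a)\le2e(a')+e(a_{\sf safe})\le\frac{3\varepsilon_0+G_u(a)_+}{64},
$$

so the model is $\frac18$-accurate on $\mathcal B_{2\rho}$.

By Lemma 4, all actions played have $G_u\le0$. They are therefore safe, with gap at most $\Delta(a_{\sf safe})+3\Gamma_0\le5\mathcal R(a_{\sf safe})\Gamma_0$. ∎

**Proof of Lemma 7.** Suppose $(\mathcal A,G_u,\varepsilon)$ is open and the model is $\frac1{64}$-accurate for it, as holds after step 2. Let $y$ attain

$$
\varphi(\varepsilon)=\max\{\theta_*^\top a:a\in\mathcal A,\ v(a)\le-\varepsilon\}.
$$

Openness gives $\varphi(\varepsilon)\ge u+\varepsilon$, so $G_u(y)\le-\varepsilon$ and $e(y)\le\varepsilon/64$. Thus $y$ is feasible for the ascent program, and $\hat f_0(x)\ge\varphi(\varepsilon)-\varepsilon/32$. The new target therefore satisfies

$$
u'\ge\varphi(\varepsilon)-\varepsilon\ge u .
$$

Next, $\hat G_u(x)\le-55\varepsilon/64$. By (1), $G_u(x)\le0$, so $e(x)\le\varepsilon/64$. It follows that $v(x)\le-\varepsilon/2$ and $u'-\theta_*^\top x\le-\varepsilon/2$. Hence $(\mathcal A,G_{u'},\varepsilon/2)$ is an open window. Since $G_{u'}\ge G_u$, the model is $\frac1{32}$-accurate for it, and the induction continues.

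The actions of this call are safe and have gap at most $u_*-\varphi(\varepsilon)+\varepsilon$. If $\Gamma(a)\ge\varepsilon$, mix $a$ into $a_*$ with weight $\varepsilon/\Gamma(a)$. The mixture has $v\le-\varepsilon$, so $u_*-\varphi(\varepsilon)\le\varepsilon\Delta(a)/\Gamma(a)$. ∎

**Proof of Theorem 8.** Assume no epoch fails. Safety follows from Lemmas 6 and 7.

Each of the three steps begins $O(\log2T)$ epochs by round $T$. For step 2, this uses that $\varepsilon_0^{-2}\le T$ once step 1 is complete. So Lemma 5 applies and gives (2).

Steps 1 and 2 contain $O(\log(2/\Gamma_0))$ epochs, all of scale at least $\Gamma_0/5$. Their regret is at most

$$
C\,\mathcal R(a_{\sf safe})\min\big\{\Gamma_0T,\ D_T\log(2/\Gamma_0)/\Gamma_0\big\}. \tag{5}
$$

Ascent calls of scale at most $\Gamma(a)/2$ contribute at most $C\mathcal R(a)\sqrt{D_TT}$, by Lemmas 7 and 5(b). For the other ascent calls, apply Lemma 7 with $a_{\sf safe}$. A geometric sum bounds their regret by $C\mathcal R(a_{\sf safe})D_T/\Gamma(a)$. This proves (3).

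For (4), apply Lemma 7 with $a_{\sf safe}$ to all ascent calls, so that only (5) remains. If $\Gamma_0\le d/\sqrt T$, the minimum in (5) is at most $d\sqrt T$. Otherwise $\log(2/\Gamma_0)\le CL_T$, and the geometric mean of the two entries is at most $C\sqrt{D_TTL_T}$. ∎

## Appendix D: The Analysis of L-WIRE

**Proof of Lemma 9.** Write $\mu=\mu(u_i)$. The window of scale $\varepsilon$ is open exactly when $\mu\le\varepsilon$. At $\varepsilon=8$ this holds because $\mu\le2$, and the zero model is $\frac18$-accurate because its error is at most $1$.

Suppose the hypotheses of Lemma 4 hold at scale $\varepsilon$. The actions played have $G_{u_i}\le2\varepsilon$, which bounds both $\Delta$ and $v$. The output satisfies

$$
e(a)\le\tfrac1{64}\big(\varepsilon+(G_{u_i}(a)-2\varepsilon)_+\big).
$$

Evaluating at a minimiser of $G_{u_i}$ gives $\hat\mu\le\mu+\varepsilon/32$. Since $y\mapsto y-(y-2\varepsilon)_+/64$ is increasing, also $\hat G_{u_i}\ge\mu-\varepsilon/64$ on $\mathcal A$. Thus $|\hat\mu-\mu|\le\varepsilon/32$.

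If the loop continues, then $\mu\le\varepsilon/2$. So the next window is open, and the model is $\frac1{32}$-accurate for it. If the loop ends, then $\ell_i>7\varepsilon/16$ and $\ell_i\le\mu\le\ell_i+\varepsilon/16\le\frac43\ell_i$. ∎

**Proof of Lemma 10.** First, $h_0\le\mu(1)\le G_1(a_*)\le1-u_*$, so $u_1\ge u_*$. Suppose stage $i\ge1$ ends, with $y=u_i-u_*\ge0$. Convexity, $\mu(u_*)\le0$ and Lemma 9 give

$$
0<\ell_i\le\mu(u_i)\le\frac{y}{y+h_{i-1}}\cdot\frac43\ell_{i-1}.
$$

Hence $\ell_i<\frac43\ell_{i-1}$, and rearranging gives $0<h_i\le y$. By induction, all targets lie in $[u_*,1]$.

By the AM–GM inequality,

$$
\frac{h_i}{\ell_i^2}=\frac{h_{i-1}}{\ell_i(\frac43\ell_{i-1}-\ell_i)}\ge\frac94\cdot\frac{h_{i-1}}{\ell_{i-1}^2}.
$$

Since $h_0/\ell_0^2\ge\frac12$ and $h_i\le2$, we obtain $\ell_i^2\le4\cdot2^{-i}$. The last epoch of stage $i$ therefore lasts at least $d^2/(9\ell_i^2)\ge2^id^2/36$ rounds. So at most $CL_T$ stages begin by round $T$. ∎

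**Proof of Theorem 11.** With probability at least $1-\delta$ no epoch fails. By round $T$ there are then at most $CL_T$ stages, each a run of $O(\log2T)$ epochs with halving scales. By Lemma 9, the regret and risk of a round are at most twice its scale. Apply Lemma 5(b) and (c). ∎

## Appendix E: Proofs of the Lower Bounds

In E.1–E.4, let $\nu=d-2$.

### E.1 Hiding One Digit

**Lemma 14.** *There is a universal $\lambda\in(0,\frac1{10}]$ with the following property. For each $\nu\ge1$, the unit ball of $\mathbb R^\nu$ contains disjoint sets $\mathcal P,\mathcal Q$ of equal size $N\ge5e^{2\nu}$ whose union is $5\lambda$-separated. For every polynomial $F$ of degree at most four, the fractions of $\mathcal P$ and of $\mathcal Q$ on which $F>0$ differ by at most $e^{-2\nu}/5$.*

*Proof.* This is the standard random halving argument. By volume, a maximal $5\lambda$-separated set has at least $(5\lambda)^{-\nu}$ points. Form $N=\lfloor(5\lambda)^{-\nu}/2\rfloor$ disjoint pairs, and split each pair between $\mathcal P$ and $\mathcal Q$ by a fair coin.

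By Hoeffding's inequality, a fixed subset violates the claim with probability at most $2\exp(-Ne^{-4\nu}/50)$. The polynomials form a space of dimension $\binom{\nu+4}4\le5^\nu$, which bounds the VC dimension of their positivity sets. By Sauer's lemma they cut out at most $(2N+1)^{5^\nu}$ subsets. The union bound succeeds once $\sqrt N>150(5e^4)^\nu$. For small enough $\lambda$, this holds for all $\nu\ge1$. ∎

**Lemma 15.** *Let $\psi(g)=(g,\|g\|^2)$. An observer adaptively chooses $X_1,\dots,X_T\in\mathbb R^{\nu+1}$, subject to the budget $\sum_t\|X_t\|^2\le\nu^2$, and sees $\langle X_t,\psi(g)\rangle$ plus independent standard Gaussian noise.*

*(a) The laws of the transcript for $g$ uniform on $\mathcal P$, and for $g$ uniform on $\mathcal Q$, are within total variation $\frac1{10}$.*

*(b) If $g$ is uniform on $\mathcal P\cup\mathcal Q$, any guess of $g$ is correct with probability at most $\frac1{10}$.*

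*Proof.* Fix the observer's randomness. Let $p_\psi$ be the density of the observations, and let $\bar p$ be its mixture over $\psi\sim\mathcal N(0,I/\nu)$, a comparison familiar from [KN04]. The ratio $p_\psi/\bar p$ equals the posterior density at $\psi$ divided by the prior density. The posterior is Gaussian with precision $\nu I+\sum X_tX_t^\top$. Since $\|\psi(g)\|^2\le2$, every transcript satisfies

$$
\frac{p_{\psi(g)}}{\bar p}\le\det\Big(I+\nu^{-1}\sum_tX_tX_t^\top\Big)^{1/2}e^{\nu\|\psi(g)\|^2/2}\le e^{2\nu}.
$$

So a guess is correct with probability at most $e^{2\nu}/(2N)$, which proves (b).

For a fixed transcript, the logarithm of this ratio is a polynomial of degree at most four in $g$. Apply Lemma 14 to its superlevel sets and integrate over levels in $[0,e^{2\nu}]$. The averages of the ratio over $\mathcal P$ and over $\mathcal Q$ then differ by at most $\frac15$. Integrating against $\bar p$ proves (a). ∎

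### E.2 The Paraboloid Instances

A *codeword* is a point $\sum_{k=0}^{L-1}\lambda^kg_k$ with digits $g_k\in\mathcal P\cup\mathcal Q$. Codewords have norm at most $2$. Two codewords that first differ at digit $j$ are at distance at least

$$
\lambda^j\Big(5\lambda-\frac{2\lambda}{1-\lambda}\Big)\ge2\lambda^{j+1}. \tag{6}
$$

Given a set $\mathcal Z$ of codewords and depths $b_z\in[0,1]$, take

$$
\mathcal A=\Big\{\tfrac15\sum_{z\in\mathcal Z}p_z\,(1,\ z,\ \|z\|^2-b_z):\ p_z\ge0,\ \sum_zp_z\le1\Big\}.
$$

Fix one representation $p$ for each action. Its *height* is $h=\sum p_z$, which is five times the first coordinate of $a$. For a hidden codeword $\omega$ and $\kappa\le\frac1{30}$, the constraint row is $\Phi_\omega=5\kappa(\|\omega\|^2,-2\omega,1)$. The norm assumptions hold, and

$$
\Phi_\omega a=\kappa\,\sigma(a)-\kappa\sum_zp_zb_z,\qquad\text{where}\quad\sigma(a)=\sum_zp_z\|z-\omega\|^2 .
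$$

Fix $k<L$, and write $\omega=o+\lambda^kg_k$, where $o$ collects the other digits. Then

$$
\Phi_\omega a=\Phi_oa+\langle X_k(a),\psi(g_k)\rangle,\qquad X_k(a)=\kappa\lambda^k\Big(-2\sum_zp_z(z-o),\ \lambda^kh\Big).
$$

An observer as in Lemma 15 who knows the other digits can therefore simulate the learner for as long as $\sum_t\|X_k(a_t)\|^2\le\nu^2$. Call this the *$k$th observer*.

For a level $\epsilon>0$, put $x_k=\epsilon/(\kappa\lambda^{2k+2})$, and call an action *$k$-low* if $h\le2x_k$. We claim that

$$
\|X_k(a)\|^2\le65\kappa^2h\qquad\text{and}\qquad\sum_{k<L:\ a\text{ is }k\text{-low}}\|X_k(a)\|^2\le54\lambda^{-4}\epsilon\big(\epsilon+\kappa\sigma(a)\big). \tag{7}
$$

The first bound follows from $\|z-o\|\le4$. For the second, Cauchy–Schwarz gives $\|\sum p_z(z-o)\|^2\le2h\sigma(a)+2h^2\lambda^{2k}$. Since $\kappa\lambda^{2k}h=\epsilon\lambda^{-2}h/x_k$, a $k$-low action satisfies

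$$
\|X_k(a)\|^2\le\kappa\lambda^{2k}h\big(8\kappa\sigma(a)+9\kappa\lambda^{2k}h\big)\le18\lambda^{-4}\epsilon\,\frac h{x_k}\big(\epsilon+\kappa\sigma(a)\big).
$$

The ratios $h/x_k\le2$ form a geometric sequence with sum at most $3$, which proves (7).

Below, $I_k$ denotes the sum of $\|X_k(a_t)\|^2$ over the $k$-low rounds.

### E.3 Proof of Theorem 12(a)

Set

$$
L=\Big\lfloor\frac{\log(T/\nu^2)}{12\log(1/\lambda)}\Big\rfloor\ge1,\qquad\epsilon=\frac{\lambda^2\nu}5\sqrt{\frac LT},\qquad\kappa=\epsilon\lambda^{-2L-2},\qquad B=\frac{\epsilon T}{100}.
$$

Then $x_k=\lambda^{2(L-k)}$, $\epsilon B=\lambda^4\nu^2L/2500$ and $\epsilon\le\sqrt L\lambda^{6L+2}/5$. These imply $\kappa\le\frac1{30}$ and $650\kappa^2B\le\nu^2/2$.

Let $\mathcal Z_L$ consist of the codewords with every digit in $\mathcal P$. For $k<L$, let $\mathcal Z_k$ consist of those with digit $k$ in $\mathcal Q$ and all other digits in $\mathcal P$. Take $\mathcal Z=\bigcup_{k\le L}\mathcal Z_k$, with $b_z=\lambda^{2k+2}$ on $\mathcal Z_k$. The reward is $-h/5$, and $\alpha=-\epsilon$.

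If $\omega\in\mathcal Z_k$, the action whose only weight is $p_\omega=x_k$ is feasible. So every instance is feasible. For $k<L$, an action that is not $k$-low then has gap at least $h/10$.

If $\omega\in\mathcal Z_L$, then (6) gives $b_z\le\frac12\|z-\omega\|^2+\lambda^{2L+2}$ for every $z\in\mathcal Z$. Hence $v(a)\ge\epsilon(1-h)+\kappa\sigma(a)/2$, and in particular

$$
v(a)\ge\tfrac12\big(\epsilon+\kappa\sigma(a)\big)\qquad\text{whenever }h\le\tfrac12. \tag{8}
$$

This covers every $k$-low action with $k<L$.

Let $\tau_k$ be the first round at which the total height of the actions that are not $k$-low exceeds $10B$. The $k$th observer can decide the event

$$
E_k=\Big\{\tau_k\le T,\quad\sum_{t<\tau_k}\|X_k(a_t)\|^2\le\nu^2\Big\}.
$$

Suppose $\omega\in\mathcal Z_L$ and $\mathbf S_T\le B$. By (8), at most $T/50$ rounds have $h\le\frac12$, so every $\tau_k\le T$. By (7) and (8),

$$
\sum_{k<L}I_k\le108\lambda^{-4}\epsilon B\le L\nu^2/20 .
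$$

So at least $0.9L$ indices have $I_k\le\nu^2/2$. By (7), the rounds before $\tau_k$ that are not $k$-low add at most $650\kappa^2B\le\nu^2/2$. Thus $E_k$ holds for each of these indices.

Now assume that $\mathbb P(\max(\mathbf R_T,\mathbf S_T)>B)\le\frac13$ on every instance. Averaging over $k$, some $k$ has $\mathbb P(E_k)\ge0.6$ when $\omega$ is uniform on $\mathcal Z_L$. Apply Lemma 15(a) conditionally on the other digits. It gives $\mathbb P(E_k)\ge0.5$ when $\omega$ is uniform on $\mathcal Z_k$. On those instances $E_k$ implies $\mathbf R_T>B$, a contradiction.

Finally, $B=\lambda^2\nu\sqrt{LT}/500\ge c\,d\sqrt{T\log(T/d^2)}$. ∎

### E.4 Proof of Theorem 12(c)

Let $\mathcal Z$ be the set of all codewords, with $b_z=0$, $\kappa=\frac1{30}$ and $\epsilon=\alpha=\Gamma$. The reward is $h/5$, and $a_{\sf safe}=0$. An action is safe exactly when $\kappa\sigma(a)\le\Gamma$. The action with $p_\omega=1$ is safe, so $\Delta(a_{\sf safe})=\frac15$.

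Choose the largest $L$ with $x_{L-1}\le\frac14$. For $\Gamma\le\lambda^2/120$, we have $L\ge\max\{1,c\log(1/\Gamma)\}$. Draw $\omega$ uniformly from $\mathcal Z$, and consider only the first

$$
T_1=\min\big\{T,\ \lfloor\lambda^4L\nu^2/(1080\,\Gamma^2)\rfloor\big\}
$$

rounds. Let $E$ be the event that all their actions are safe and one has $h>\frac12$.

On $E$, (7) gives $\sum_kI_k\le108\lambda^{-4}\Gamma^2T_1\le L\nu^2/10$. So at least $0.9L$ indices have $I_k\le\nu^2$. For each such $k$, the $k$th observer reaches the first action that is not $k$-low within its budget. That action is safe, so its barycentre $\bar z=\sum p_zz/h$ satisfies

$$
\|\bar z-\omega\|^2\le\sigma(a)/h<\lambda^{2k+2}.
$$

Changing $g_k$ moves $\omega$ by at least $5\lambda^{k+1}$. The observer therefore recovers $g_k$ by choosing the candidate nearest to $\bar z$.

Averaging Lemma 15(b) over $k$ gives $0.9\,\mathbb P(E)\le0.1$. So $\mathbb P(E)\le\frac19$ for some $\omega$. Outside $E$, either $\mathbf S_T>0$ or $\mathbf R_T\ge T_1/10$. ∎

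### E.5 Proof of Theorem 12(b)

Now let $\nu=d-1$, and set

$$
L=\lfloor\tfrac1{14}\log_2(T/\nu)\rfloor\ge4,\qquad M=4^L,\qquad\epsilon=\tfrac L4\sqrt{\nu/T},\qquad B=\epsilon T/16 .
$$

Then $M^3\epsilon\le1$. Take $\mathcal A=\{\frac12(h,z):z\in\mathbb R_{\ge0}^\nu,\ h=\sum z_i\le1\}$, with reward $-h/2$ and $\alpha=-\epsilon$.

The null instance has $\Phi a=-\epsilon h$. For $1\le i\le\nu$ and $1\le k\le L$, instance $(i,k)$ has $\Phi a=-\epsilon h-\epsilon4^kz_i$. All are feasible and meet the norm assumptions. Suppose $\mathbb E[\mathbf R_T+\mathbf S_T]\le B$ on each.

Let $\tau_k$ be the first round at which the total height of the actions with $h>2\cdot4^{-k}$ exceeds $MB$, and let $E_k=\{\tau_k\le T\}$.

- Under the null, $\mathbf S_T\le2B$ with probability at least $\frac12$. Then at most $T/4$ rounds have $h\le\frac12$, and since $3T/8>MB$, the event $E_k$ holds.
- Under $(i,k)$, height $4^{-k}$ is feasible, so $E_k$ implies $\mathbf R_T\ge MB/4$. Thus $E_k$ has probability at most $4/M$.

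The chain rule and data processing for relative entropy, applied to the observations before $\tau_k$, give

$$
\frac{\epsilon^2}2\,\mathbb E_{\rm null}\sum_{t<\tau_k,\ t\le T}16^kz_{t,i}^2\ \ge\ \tfrac12\log(M/4)-\log2=(L-2)\log2 .
$$

Sum over $i$ and $k$, using $\sum_iz_i^2\le h^2$. In any round, the terms $16^kh^2$ with $h\le2\cdot4^{-k}$ sum to at most $5$. The remaining terms total at most $\sum_k16^kMB\le2M^3B\le T/8$. Therefore

$$
\nu L(L-2)\log2\le3\epsilon^2T=\tfrac3{16}\nu L^2,
$$

which is false for $L\ge4$. Hence some instance has $\mathbb E[\mathbf R_T+\mathbf S_T]>B=L\sqrt{\nu T}/64$. ∎
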